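# Sharp Bounds on the Distance from Monotone Lattice Submodular Functions to DR-Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The DR-ratio $\beta$ is often used to describe how far a monotone lattice submodular function is from having diminishing returns. However, it only compares marginal gains, and it does not provide a nearby DR-submodular function. We determine how close the nearest one is in the worst case. For fixed $0<\beta<1$ and $k\to\infty$, we first show that every normalized monotone lattice submodular function on $\{0,\dots,k\}^n$ with DR-ratio at least $\beta$ is within a factor

$$(1+o(1))\,\frac{1-\beta}{\beta^2}\,\frac{\ln k}{\ln\ln k}$$

of a DR-submodular function, regardless of $n$. The approximating function is the Generalized Multilinear Extension, evaluated along an explicit curve in each coordinate. We then construct examples, in dimension growing with $k$, which show that this factor is optimal, including its leading constant. We also determine the worst-case factor up to absolute constants for all $0<\beta<1$ and $k\ge 2$.

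## 1. Introduction

Submodular functions on the integer lattice model problems in which an element can be chosen several times, such as budget allocation (Soma et al., 2014). Those that are also concave in each coordinate are called *DR-submodular*. They are much better understood than the rest, and their optimization largely reduces to that of set functions (Ene and Nguyen, 2016; Soma and Yoshida, 2018). It is therefore natural to handle a general lattice submodular function by comparing it with a DR-submodular one.

Sahin, Buhmann and Krause (2020) follow this route for discrete polymatroid constraints. They maximize the Generalized Multilinear Extension (GME) of Sahin, Bian, Buhmann and Krause (2020), and they bound the rounding loss in terms of a distance to DR-submodularity. They discuss two such distances. The first is the largest second difference $\lambda$ along a coordinate. It comes with a decomposition into a DR-submodular part and a separable part (McMeel and Parpas, 2019), and it leads to an additive error of order $\lambda nk^2$ in dimension $n$ and height $k$. The second is the *DR-ratio* $\beta$ (Lehmann et al., 2006; Kuhnle et al., 2018; Qian et al., 2018), for which no nearby DR-submodular function is given. This leaves open whether the additive comparison can be replaced by a multiplicative one that depends on $\beta$ alone.

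For set functions, related stability questions have had both kinds of answer. An approximately modular function is close to a modular one, with an error independent of the dimension (Kalton and Roberts, 1983). For approximately submodular functions, the error grows polynomially with the dimension (Chierichetti et al., 2020). Multiplicative gaps between classes of valuations have also been studied (Dobzinski et al., 2021). For the lattice question, we know of no earlier bounds beyond the elementary ones recalled in Section 2.

In this work, we answer the question for normalized monotone functions. Our contributions are the following. We show that the GME yields a DR-submodular approximation whose factor does not depend on $n$. For fixed $\beta<1$, the factor is asymptotically $\frac{1-\beta}{\beta^2}\frac{\ln k}{\ln\ln k}$. We then prove a matching lower bound against all DR-submodular functions. In particular, no bound in terms of $\beta$ alone exists, even for $\beta=0.99$. The lower bound persists if the approximation may be the sum of a nonnegative DR-submodular part and a nonnegative separable part.

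## 2. Problem Setting

Let $V$ be a finite ground set with $|V|=n$, and let $k\ge2$. We consider functions on $\{0,\dots,k\}^V$. We write $\mathbf e_i$ for the $i$th unit vector, $\mathbf 1_X$ for the indicator vector of $X\subseteq V$, and $\partial_i f(\mathbf x)=f(\mathbf x+\mathbf e_i)-f(\mathbf x)$ when $x_i<k$. A function is *monotone* if all $\partial_i f$ are nonnegative, and *normalized* if $f(\mathbf 0)=0$. We call $f$

**Lattice submodular** if, for all $\mathbf x,\mathbf y$,

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y). \tag{1}$$

On any product of finite chains, this holds exactly when each $\partial_i f$ is nonincreasing in every coordinate other than $i$ (Topkis, 1978).

**DR-submodular** if each $\partial_i f$ is nonincreasing in every coordinate, including $i$. In this case $t\mapsto f(t\mathbf 1_X)$ is concave for every $X\subseteq V$.

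Throughout, $0<\beta<1$. A monotone function has *DR-ratio at least $\beta$* if

$$\partial_i f(\mathbf x)\ge\beta\,\partial_i f(\mathbf y)\qquad\text{whenever }\mathbf x\le\mathbf y\text{ and }y_i<k. \tag{2}$$

Let $\mathcal F_\beta(k)$ be the class of normalized monotone lattice submodular functions that satisfy (2), on all finite ground sets. Its one-variable members form a convex cone $\mathcal C_\beta$. Thus $h\in\mathcal C_\beta$ if $h(0)=0$ and the increments $h'(s)=h(s)-h(s-1)$ satisfy $h'(s)\ge\beta h'(s')\ge0$ for $1\le s\le s'\le k$.

### Distance to a DR-submodular function

We define

$$\operatorname{dist}(f)=\inf\{D\ge1:\ f\le g\le Df\text{ for some DR-submodular }g\}. \tag{3}$$

The function $g$ is not required to be monotone or efficiently computable.

**Examples:** For $h\in\mathcal C_\beta$, replacing $h'(s)$ by $\max_{s'\ge s}h'(s')$ gives a concave function between $h$ and $h/\beta$. Hence every separable member of $\mathcal F_\beta(k)$ has distance at most $1/\beta$. For a general member, $g(\mathbf x)=f(k\mathbf 1_{\operatorname{supp}(\mathbf x)})$ gives the bound $k/\beta$.

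The additive analogue of (3) is easy to settle. If the second differences of a lattice submodular $f$ along coordinates are at most $\lambda\ge0$, then $f+\frac\lambda2\sum_i x_i(k-x_i)$ is DR-submodular and exceeds $f$ by at most $\lambda nk^2/8$. For $f=\frac\lambda2\|\mathbf x\|^2$ and even $k$, concavity along the diagonal forces every DR-submodular majorant to have at least this excess. An additive comparison in terms of $\lambda$ therefore cannot avoid the order $\lambda nk^2$.

## 3. Approximating Lattice Submodular Functions by DR-Submodular Functions

We study the worst-case distance

$$D_\beta(k)=\sup\{\operatorname{dist}(f):\ f\in\mathcal F_\beta(k)\}. \tag{4}$$

We proceed in three steps. We first obtain an upper bound from the GME. Next, we show that certain trees labeled by functions of one variable give lower bounds. We then choose a tree whose bound matches. Theorem 1 in Section 3.4 collects the results.

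### 3.1. A Curve in the Generalized Multilinear Extension

**The extension:** Given distributions $\boldsymbol\rho_1,\dots,\boldsymbol\rho_n$ on $\{0,\dots,k\}$, the GME $F(\boldsymbol\rho_1,\dots,\boldsymbol\rho_n)$ is the expected value of $f$ when the coordinates are drawn independently from these distributions. We assign a distribution $\boldsymbol\rho(t)$ to every level $t$ and set

$$g(\mathbf x)=F(\boldsymbol\rho(x_1),\dots,\boldsymbol\rho(x_n)).$$

**The curve:** Fix $\Lambda\ge1$ and let $\kappa=1/(\Lambda-\beta)$. Let $Z$ have density $\kappa/z^2$ on $[1/\Lambda,1]$ and density $(1-\beta)\kappa/z^2$ on $(1,\infty)$. The total mass is $\kappa(\Lambda-1)+\kappa(1-\beta)=1$. Take copies $Z_i$ of $Z$ and uniform variables $U_i\in[0,1)$, all independent, and put

$$Y_i(t)=\min\{k,\lfloor tZ_i+U_i\rfloor\}.$$

Let $\boldsymbol\rho(t)$ be the law of $Y_i(t)$. Then $g(\mathbf x)=\mathbb E f(\mathbf Y(\mathbf x))$, where $\mathbf Y(\mathbf x)=(Y_i(x_i))_{i\in V}$.

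**Proposition 1.** *For $f\in\mathcal F_\beta(k)$, the function $g$ is monotone and DR-submodular, and*

$$\kappa(1-\beta+\beta\ln\Lambda)\,f\ \le\ g\ \le\ \Big(1+\kappa\,\frac{1-\beta}{\beta}\ln k\Big)f.$$

*Consequently, for every $\Lambda\ge1$,*

$$D_\beta(k)\le\frac{\Lambda-\beta+(1/\beta-1)\ln k}{1-\beta+\beta\ln\Lambda}. \tag{5}$$

*Proof.* Each $Y_i$ is nondecreasing, so $\mathbf x\mapsto\mathbf Y(\mathbf x)$ preserves $\vee$ and $\wedge$. Hence $g$ is monotone and lattice submodular.

For concavity in coordinate $i$, condition on the other coordinates of $\mathbf Y$. Up to an additive constant, the resulting section of $f$ is some $h\in\mathcal C_\beta$. Extend $h$ linearly between integers and as a constant beyond $k$. Its slope satisfies $\dot h(s)\ge\beta\dot h(s')$ for all noninteger $0<s\le s'$, and

$$\mathbb E h(Y_i(t))=\varphi(t):=\mathbb E h(tZ).$$

The function $\varphi$ is continuous on $[0,\infty)$. For $t>0$,

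$$\dot\varphi(t)=\mathbb E[Z\dot h(tZ)]=\kappa\int_{t/\Lambda}^\infty\frac{\dot h(s)}{s}\,ds-\beta\kappa\int_t^\infty\frac{\dot h(s)}{s}\,ds.$$

This expression is locally Lipschitz in $t$. Almost everywhere, its derivative is $\frac\kappa t\big(\beta\dot h(t)-\dot h(t/\Lambda)\big)\le0$. Thus $\varphi$ is concave and $g$ is DR-submodular.

Now fix $\mathbf x$, write $\mathbf Y=\mathbf Y(\mathbf x)$, and order $V$. Let $\mathbf x_{<i}$ agree with $\mathbf x$ before coordinate $i$ and vanish elsewhere. The functions

$$h_i(t)=f(\mathbf x_{<i}+t\mathbf e_i)-f(\mathbf x_{<i})$$

belong to $\mathcal C_\beta$, and $\sum_i h_i(x_i)=f(\mathbf x)$.

For the lower bound, monotonicity and lattice submodularity give

$$f(\mathbf Y)\ge f(\mathbf Y\wedge\mathbf x)\ge\sum_i h_i(\min\{Y_i,x_i\}).$$

Comparing average slopes shows that $h_i(zx_i)\ge\beta z\,h_i(x_i)$ for $0\le z\le1$. The $i$th summand therefore has expectation

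$$\mathbb E\,h_i(x_i\min\{Z,1\})\ge\big(\Pr[Z>1]+\beta\,\mathbb E[Z;Z\le1]\big)h_i(x_i)=\kappa(1-\beta+\beta\ln\Lambda)\,h_i(x_i).$$

For the upper bound, note that $Y_i=0$ if $x_i=0$. If $x_i\ge1$, then (2) gives $\partial_i f(\mathbf y)\le h_i(x_i)/(\beta x_i)$ for all $\mathbf y\ge\mathbf x$ with $y_i<k$. Hence

$$f(\mathbf Y)\le f(\mathbf Y\vee\mathbf x)\le f(\mathbf x)+\sum_{i:\,x_i\ge1}\frac{(Y_i-x_i)^+}{\beta x_i}\,h_i(x_i).$$

Finally,

$$\mathbb E(Y_i-x_i)^+=x_i\int_1^{k/x_i}\Pr[Z>z]\,dz\le x_i\,\kappa(1-\beta)\ln k.$$

This proves both inequalities, and rescaling $g$ gives (5). ∎

The curve depends only on $k$, $\beta$ and $\Lambda$, and one query to $f$ gives an unbiased estimate of $g(\mathbf x)$.

### 3.2. Labeled Trees and the Functions They Encode

Let $\mathcal T$ be a finite rooted tree with more than one node, in which each internal node $\nu$ has two children $\nu0$ and $\nu1$. A labeling of the nodes by functions $a_\nu\in\mathcal C_\beta$ is *admissible* if, at every internal node $\nu$,

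$$a_\nu-a_{\nu0}\text{ and }a_\nu-a_{\nu1}\text{ are nondecreasing},\qquad u_\nu:=a_{\nu0}+a_{\nu1}-a_\nu\in\mathcal C_\beta. \tag{6}$$

For a set function $G$ and a partition $\mathcal P$ of $V$, write $G(\mathcal P)=\sum_{X\in\mathcal P}G(X)$. The next result is our main construction. It realizes a labeled tree inside a single function, in such a way that every submodular function has to satisfy an inequality at each internal node.

**Proposition 2.** *For every admissibly labeled tree and every $\varepsilon>0$, there are a finite set $V$, a function $f\in\mathcal F_\beta(k)$ on $\{0,\dots,k\}^V$ with $f\le\varepsilon|V|$, and partitions $\mathcal B_\nu$ (for all nodes) and $\mathcal W_\nu$ (for internal nodes) of $V$ with the following properties.*

1. *For every internal $\nu$ and every submodular $G:2^V\to\mathbb R$ with $G(\emptyset)=0$,*
$$G(\mathcal B_{\nu0})+G(\mathcal B_{\nu1})\ge G(\mathcal B_\nu)+G(\mathcal W_\nu). \tag{7}$$
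2. *If $\nu$ is a leaf and $X\in\mathcal B_\nu$, then $f(t\mathbf 1_X)\le|X|(a_\nu(t)+\varepsilon)$ for all $t$.*
3. *If $\nu$ is internal and $X\in\mathcal W_\nu$, then $f(t\mathbf 1_X)\ge|X|(u_\nu(t)-\varepsilon)$ for all $t$.*

The proof is given in Appendices A and B. For a normalized DR-submodular function, the value per unit of height cannot increase with the height. This lets us chain the inequalities (7) across different levels.

**Proposition 3.** *Take an admissibly labeled tree and levels $t_\nu\in\{1,\dots,k\}$ with $t_{\nu0},t_{\nu1}\le t_\nu$. If the denominator below is positive, then*

$$D_\beta(k)\ge\frac{\sum_{\nu\text{ internal}}u_\nu(t_\nu)/t_\nu}{\sum_{\nu\text{ leaf}}a_\nu(t_\nu)/t_\nu}. \tag{8}$$

*Proof.* Take $f$ from Proposition 2. For later use, we allow a separable term. Suppose that $f\le g+p\le Df$, where $g\ge0$ is DR-submodular and $p(\mathbf x)=\sum_i p_i(x_i)$ with all $p_i\ge0$. Definition (3) is the case $p=0$.

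Since $f(\mathbf 0)=0$, we have $g(\mathbf 0)=0$ and $p_i(0)=0$. Therefore

$$\gamma_\nu(t)=\frac1{t|V|}\sum_{X\in\mathcal B_\nu}g(t\mathbf 1_X)$$

is nonnegative and nonincreasing in $t\ge1$. At a leaf, property 2 gives $\gamma_\nu(t)\le D(a_\nu(t)/t+\varepsilon)$.

At an internal node, the separable term contributes little:

$$\sum_{X\in\mathcal W_\nu}p(t\mathbf 1_X)=p(t\mathbf 1_V)\le D\varepsilon|V|.$$

Apply (7) to $G(X)=g(t_\nu\mathbf 1_X)$. Using property 3 and $t_{\nu0},t_{\nu1}\le t_\nu$, we get

$$\gamma_{\nu0}(t_{\nu0})+\gamma_{\nu1}(t_{\nu1})\ge\gamma_\nu(t_\nu)+\frac{u_\nu(t_\nu)}{t_\nu}-(1+D)\varepsilon.$$

Sum over the internal nodes. The $\gamma$ terms of non-root internal nodes cancel, and the root term is nonnegative. With $|\mathcal T|$ the number of nodes, this leaves

$$D\Big(\sum_{\nu\text{ leaf}}\frac{a_\nu(t_\nu)}{t_\nu}+\varepsilon|\mathcal T|\Big)\ge\sum_{\nu\text{ internal}}\frac{u_\nu(t_\nu)}{t_\nu}-\varepsilon|\mathcal T|.$$

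Letting $\varepsilon\to0$ proves (8). ∎

### 3.3. Choosing the Tree

**Two moves:** We describe a tree by a sequence of changes to a function $a\in\mathcal C_\beta$, starting from some $a^0$ with $a^0(1)>0$. Each move is made at a level $t\in\{1,\dots,k\}$, and the levels are nondecreasing along the sequence.

- An *addition* replaces $a$ by $a+r$, where $r\in\mathcal C_\beta$.
- A *subtraction* replaces $a$ by $a-v$, where $v$ and $a-v$ belong to $\mathcal C_\beta$ and $a-2v$ is nondecreasing.

Start with one leaf, with label $a^0$ and level $1$. After $s$ subtractions, the root of the current tree will have label $2^s a$. Each move creates a new root, whose level is that of the move.

For an addition, the two subtrees are the current tree and a new leaf with label $2^s r$ and level $t$. The new root has label $2^s(a+r)$, so $u=0$ there.

For a subtraction, the two subtrees are copies of the current tree. The new root has label $2^{s+1}(a-v)$, so $u=2^{s+1}v$. This label exceeds that of either child by $2^s(a-2v)$.

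In both cases (6) holds. Every later subtraction doubles the number of copies of a node, so the powers of two cancel in (8). We obtain

$$D_\beta(k)\ge\frac{\sum_{\text{subtractions}}v(t)/t}{a^0(1)+\sum_{\text{additions}}r(t)/t}. \tag{9}$$

**The schedule:** We subtract at geometrically increasing levels. Since $v\in\mathcal C_\beta$, a subtraction also lowers the increments at all smaller levels. We restore these increments once they lie far below the current level, because restoring them then costs little in (9).

**Proposition 4.** *Let $q\ge2$ and $m\ge1$ be integers, and put $L=\lfloor\log_q k\rfloor$ and $\delta=\frac{1-\beta}{1+\beta(m-1)}$. Then*

$$D_\beta(k)\ge\frac{(1-1/q)\,L\delta/\beta}{1+\delta/(q-1)+L\delta q^{-m}}. \tag{10}$$

*Proof.* Define bands $I_0=\{1\}$ and $I_i=\{q^{i-1}+1,\dots,q^i\}$ for $1\le i\le L$. Let $a^0$ have first increment $1$ and all other increments $1/\beta$. For $j=1,\dots,L$, perform the following round at level $q^j$.

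1. Add $r_j(t)=\delta\min\{t,q^{\max\{j-m,0\}}\}$.
2. Subtract $v_j$ in $\lceil1/\beta\rceil$ equal parts. Here $v_j(0)=0$, and the increments of $v_j$ are $\delta$ on $I_0,\dots,I_{j-1}$, then $\delta/\beta$ on $I_j$, and zero afterwards.

Both $r_j$ and $v_j$ lie in $\mathcal C_\beta$. We check that all increments of $a$ stay in $[1,1/\beta]$.

After round $j$, the increment on $I_0$ is $1$, and the increments beyond $q^j$ are $1/\beta$. On $I_i$ with $1\le i\le j$, they equal

$$\frac1\beta-\frac\delta\beta-\delta\min\{j-i,\,m-1\}.$$

By the choice of $\delta$, this is at least $1$, with equality when $j-i\ge m-1$. Each addition therefore changes only increments equal to $1$, and it raises them to $1+\delta\le2-\beta\le1/\beta$. During the subtractions, the increments decrease to their values at the end of the round.

It follows that $a\in\mathcal C_\beta$ throughout. Each subtracted part $v$ has increments at most $\delta\le1$, while $a-v$ has increments at least $1$. So $a-2v$ is nondecreasing, and all moves are allowed.

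Finally, $a^0(1)=1$, and

$$\frac{v_j(q^j)}{q^j}\ge\Big(1-\frac1q\Big)\frac\delta\beta,\qquad\frac{r_j(q^j)}{q^j}=\delta q^{-\min\{j,m\}}\le\delta(q^{-j}+q^{-m}).$$

Substituting in (9) gives (10). ∎

### 3.4. Bounding the Distance

We can now compare the upper and lower bounds.

**Theorem 1.** *For fixed $0<\beta<1$ and $k\to\infty$,*

$$D_\beta(k)=(1+o(1))\,\frac{1-\beta}{\beta^2}\,\frac{\ln k}{\ln\ln k}. \tag{11}$$

*Moreover, for all $0<\beta<1$ and $k\ge2$,*

$$\max\{1,\Psi/14\}\le D_\beta(k)\le3+4\Psi,\quad\text{where }\ \Psi=\frac{\xi}{\beta+\beta^2\ln(1+\xi)},\ \ \xi=(1-\beta)\ln k. \tag{12}$$

*Proof.* For the upper bound in (11), take $\Lambda=\ln k/\ln\ln k$ in (5).

For the lower bound, fix $q$ and take $m=\lceil\log_q L\rceil$ in (10). As $k\to\infty$, we have $\delta\sim(1-\beta)/(\beta m)\to0$ and $Lq^{-m}\le1$, so the denominator tends to $1$. Also $L/m\sim\ln k/\ln\ln k$. This gives (11) up to the factor $1-1/q$, and $q$ is arbitrary.

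For the upper bound in (12), take $\Lambda=e(1+\xi)$. The denominator of (5) becomes $1+\beta\ln(1+\xi)$, and the numerator is at most $e+(e+1)\xi/\beta$.

For the lower bound, take $q=2$ and $m=1+\lfloor\log_2(1+\xi)\rfloor$. Then

$$\frac{\ln k}{2\ln2}\le L\le\frac{\ln k}{\ln2},\qquad\frac{(1-\beta)\ln2}{1+\beta\ln(1+\xi)}\le\delta\le1-\beta,\qquad2^m>1+\xi.$$

The numerator of (10) is at least $\Psi/4$, and its denominator is at most $2+1/\ln2<3.5$. ∎

In particular, when both parameters vary, $D_\beta(k)$ stays bounded exactly when $(1/\beta-1)\ln k$ does.

The decomposition used by Sahin, Buhmann and Krause (2020) also contains a separable part. Such a part does not help if the DR-submodular part has to be nonnegative, as multiplicative guarantees for it normally require.

**Corollary 1.1.** *Theorem 1 remains true if the approximating function in (3) may be the sum of a nonnegative DR-submodular function and arbitrary nonnegative functions of single coordinates.*

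*Proof.* The upper bounds still apply. The proof of Proposition 3 already covers these sums. ∎

Some sign condition is necessary here, because $f=(f-\lambda\|\mathbf x\|^2)+\lambda\|\mathbf x\|^2$ is an exact decomposition whose first part is DR-submodular for large $\lambda$.

The result also carries over to continuous submodular functions (Bach, 2019). For these, (2) and DR-submodularity are defined using steps of any common length along a coordinate.

**Corollary 1.2.** *For every $0<\beta<1$ and $D\ge1$, there are $n$ and a normalized monotone continuous submodular function $\tilde f$ on $[0,1]^n$, with DR-ratio at least $\beta$, such that no DR-submodular $\tilde g$ satisfies $\tilde f\le\tilde g\le D\tilde f$.*

*Proof.* Choose $k$ and $f\in\mathcal F_\beta(k)$ with $\operatorname{dist}(f)>D$. Put $\tilde f(\mathbf x)=\mathbb E f(\lfloor k\mathbf x+\mathbf U\rfloor)$, with $\mathbf U$ uniform on $[0,1)^n$. The rounding map preserves $\vee$ and $\wedge$, so $\tilde f$ is monotone and submodular.

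Along coordinate $i$, the function $\tilde f$ is piecewise linear. Its slope is $k$ times the expectation of $\partial_i f$ at level $\lfloor kx_i\rfloor$, with the other coordinates rounded. Using the same $\mathbf U$ at $\mathbf x\le\mathbf y$ shows that the slopes inherit (2).

Since $\tilde f(\mathbf z/k)=f(\mathbf z)$ for integer $\mathbf z$, restricting $\tilde g$ to the grid would contradict $\operatorname{dist}(f)>D$. ∎

## 4. Conclusion

We determined how far a normalized monotone lattice submodular function with a given DR-ratio can be from the DR-submodular functions. The worst-case distance is bounded independently of the dimension, but for fixed $\beta<1$ it grows as $\ln k/\ln\ln k$. The GME along one explicit curve attains it asymptotically. Over any feasible set, approximate maximizers and minimizers of this DR-submodular function transfer to $f$ with a loss of at most this factor.

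Our lower bound concerns pointwise approximation and is not a hardness result for maximization. Direct analyses under matroid constraints give ratios that depend only on $\beta$ (Gatmiry and Gomez-Rodriguez, 2018; Fu et al., 2026). Theorem 1 shows that such guarantees cannot be derived merely by sandwiching $f$ with a DR-submodular function. Our examples have very large dimension, and we have not determined the worst-case distance for a prescribed $n$.

## A. Constructing the Partitions

Inequality (7) comes from uncrossing the vertex stars of a hypercube.

**Lemma 1.** *Let $E$ be the edge set of the cube $\{0,1\}^d$. Let $E(z)$ be the set of edges at the corner $z$, and let $E_s$ be the set of edges in direction $s$. Every submodular $G:2^E\to\mathbb R$ with $G(\emptyset)=0$ satisfies*

$$\sum_z G(E(z))\ge G(E)+\sum_{s=1}^d G(E_s).$$

*Proof.* For a subcube $Q$, let $E(Q)$ be the set of edges with at least one end in $Q$. Let $\Sigma_s$ be the sum of $G(E(Q))$ over the subcubes obtained by fixing the last $d-s$ coordinates.

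For $s\ge1$, split such a $Q$ along direction $s$ into $Q'$ and $Q''$. Then $E(Q')\cup E(Q'')=E(Q)$, and $E(Q')\cap E(Q'')$ consists of the edges inside $Q$ in direction $s$. These intersections partition $E_s$. Submodularity, together with the subadditivity on disjoint sets that it implies, gives $\Sigma_{s-1}\ge\Sigma_s+G(E_s)$. Now sum over $s$. ∎

We call the non-root nodes of $\mathcal T$ *types*. Let $P_\nu$ be the set of types on the path from the root to $\nu$, including $\nu$ unless it is the root. Two distinct types *clash* if neither is an ancestor of the other and they are not siblings.

**Lemma 2.** *Let $\mathcal T$ have depth at most $H$, and let $d,N\ge2$ be integers. There is an arbitrarily large finite set $V$ with partitions $\mathcal B_\nu$ and $\mathcal W_\nu$, indexed as in Proposition 2, and with a partition into "$\mu$-lines" for each type $\mu$, such that:*

*(a) Each line has $d$ points. Each block of $\mathcal B_\nu$ or $\mathcal W_\nu$ has at most $(d2^{d-1})^H$ points.*

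*(b) Each block of $\mathcal B_\nu$ is a union of $\mu$-lines for every $\mu\in P_\nu$. Each block of $\mathcal W_\nu$ is a union of $\mu$-lines for every $\mu\in P_{\nu0}\cup P_{\nu1}$.*

*(c) Property 1 of Proposition 2 holds.*

*(d) Suppose $\mu$ and $\mu'$ clash. Form the bipartite multigraph on the $\mu$-lines and $\mu'$-lines in which each point is an edge joining its two lines. This multigraph has no cycle of length at most $N$.*

*Proof.* We use induction on the tree, allowing a single node. Call the blocks of $\mathcal B_{\mathrm{root}}$ *root blocks*. We maintain one further property:

*(e) Each root block has exactly $2^{(d-1)H}$ points and meets every line in at most one point.*

Disjoint unions of copies preserve (a)–(e), so it suffices to construct one nonempty system. For a single node, take one root block of the required size.

Otherwise, let $S_0$ and $S_1$ be systems for the two subtrees, with parameter $H-1$. Let $n_c$ be the number of root blocks of $S_c$, for $c\in\{0,1\}$.

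**An incidence graph:** We need a finite bipartite graph $\Gamma$ of girth greater than $2N$. One side consists of *cube vertices*, and the other consists of *0-vertices* and *1-vertices*. For each $c$, a cube vertex must have $2^{d-1}$ edges to $c$-vertices, and a $c$-vertex must have degree $n_c$.

A multigraph with these degrees exists, with $n_0n_1$ cube vertices and with $2^{d-1}n_{1-c}$ vertices of kind $c$. Its girth can be increased by a standard lift. Replace each vertex $v$ by the pairs $(v,\mathbf z)$ with $\mathbf z\in\mathbb F_2^{E(\Gamma)}$, and for each edge $\eta=vv'$ join $(v,\mathbf z)$ to $(v',\mathbf z+\mathbf e_\eta)$. The degrees are preserved. A cycle in the lift projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. Repeating the lift gives $\Gamma$.

**The points:** Take a copy of $S_c$ for each $c$-vertex and a $d$-dimensional cube for each cube vertex. Identify the edges at a $c$-vertex with the root blocks of its copy. Identify the edges from a cube vertex to $c$-vertices with the corners of parity $c$. Each root block of each copy is thereby placed at one corner, and each corner holds one block.

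These blocks have equal size by (e). Along each cube edge, put a perfect matching between the blocks at its ends, and color the matching by the direction of that edge.

The new ground set $V$ is the set of all matching edges. Let $V_c$ be the disjoint union of the ground sets of the copies of $S_c$. For $i\in V$, let $\pi_c(i)$ be its end in $V_c$, and let $\chi(i)$ be its color. Then $(\pi_c,\chi)$ is a bijection from $V$ to $V_c\times\{1,\dots,d\}$.

**The partitions:**

- At the root, a block of $\mathcal W$ consists of all points in one cube. A block of $\mathcal B$ consists of all points of one color in one cube.
- At a node of subtree $c$, the blocks are the sets $\pi_c^{-1}(X)$, where $X$ is a corresponding block in a copy of $S_c$.
- For the child $c$ of the root, the lines are the fibers of $\pi_c$.
- For a deeper type in subtree $c$, the lines are the sets $\pi_c^{-1}(\ell)\cap\chi^{-1}(s)$, where $\ell$ is a line of that type in a copy of $S_c$ and $s$ is a color.

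Properties (a) and (b), and the block size in (e), follow directly from these definitions. Inside subtree $c$, property (c) follows by applying the induction hypothesis to $G\circ\pi_c^{-1}$ on each copy. At the root, it is Lemma 1 summed over the cubes, because the $\mathcal B$-blocks of the two children correspond exactly to the stars of the corners.

For the rest of (e), the points of a fiber have distinct colors. The points of a deeper line project to distinct root blocks of one copy, by induction. These blocks lie in distinct cubes because $\Gamma$ has no parallel edges.

**Short cycles:** It remains to check (d). If $\mu$ and $\mu'$ lie in the same subtree, they clash within it. Their multigraph is then a disjoint union of copies of the one for that subtree.

Otherwise, since they are not siblings, we may assume by symmetry that $\mu$ is a proper descendant of child $0$ and that $\mu'$ lies in subtree $1$. A cycle of length at most $N$ is a cyclic sequence of distinct points, with steps alternately along $\mu$-lines and $\mu'$-lines.

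For a point $i$, let $\eta_c(i)$ be the edge of $\Gamma$ corresponding to the root block that contains $\pi_c(i)$. This edge is incident to the cube vertex of $i$. A step from $i$ to $i'$ along a deeper line of subtree $c$ gives the two-edge walk $\eta_c(i),\eta_c(i')$ through a $c$-vertex. The two edges are distinct by (e) for $S_c$.

If $\mu'$ is also a deeper type, these walks pass alternately through 0-vertices and 1-vertices, so their concatenation does not backtrack. If $\mu'$ is child $1$, a $\mu'$-step from $i$ to $i'$ keeps the odd corner and changes the color. Thus $\eta_0(i)$ and $\eta_0(i')$ are distinct edges at the same cube vertex, and the walks of the $\mu$-steps again concatenate without backtracking.

In either case, $\Gamma$ has a closed non-backtracking walk of positive length at most $2N$. This contradicts its girth. ∎

## B. Constructing the Function

We now prove Proposition 2. The construction uses two known devices. One is partial minimization of a jointly submodular function (Topkis, 1978). The other is truncation over a set system whose small subfamilies overlap little, as in the matroids of Balcan and Harvey (2018).

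**Parameters:** Let $T$ be the number of types and $H$ the depth of $\mathcal T$. Let $M\ge1$ bound all values of all $a_\nu$ and $u_\nu$. Put $C=MT3^T$, and choose $d\ge2$ with $2CT/d\le\varepsilon$. Then put

$$N=2T(d2^{d-1})^H,\qquad\tau=CN/2.$$

Apply Lemma 2 with $|V|\ge\tau/\varepsilon$. This gives the partitions and property 1. Every block $X$ satisfies $T|X|\le N/2$.

**Local weights:** Call a set $A$ of types *bad* if it contains a clashing pair, and *good* otherwise. Call $P_{\nu0}\cup P_{\nu1}$ the *fork* at $\nu$. Every type outside this fork clashes with $\nu0$ or $\nu1$, so every proper superset of a fork is bad.

Writing $\mu^-$ for the parent of $\mu$, define

$$w(A,t)=\begin{cases}a_{\mathrm{root}}(t)-\displaystyle\sum_{\text{types }\mu:\ P_\mu\subseteq A}\big(a_{\mu^-}(t)-a_\mu(t)\big)&\text{if $A$ is good,}\\[2mm]0&\text{if $A$ is bad.}\end{cases}$$

For good $A$, the types in the sum form a good set that is closed under taking non-root ancestors. Such a set is either a path $P_\nu$ or the fork at some $\nu$. Telescoping gives $w(A,\cdot)=a_\nu$ or $w(A,\cdot)=u_\nu$, respectively. Together with (6), this shows:

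**(W)** *Each $w(A,\cdot)$ lies in $\mathcal C_\beta$ and takes values in $[0,M]$. Its increments, and hence its values, are nonincreasing in $A$.*

Let $\sigma(A)=M3^{|A|}$ for bad $A$, and $\sigma(A)=0$ for good $A$. We claim that $w(A,t)-\sigma(A)$ is jointly submodular in $(A,t)$. It suffices to check pairs of coordinates. Pairs that involve $t$ are covered by (W). So fix $t$ and distinct types $\mu,\mu'\notin A$.

- If $A\cup\{\mu,\mu'\}$ is good, then all four sets involved are good. The required inequality holds because each indicator $\mathbf 1[P\subseteq A]$ is supermodular in $A$ and enters $w$ with a nonpositive coefficient.
- If $A\cup\{\mu,\mu'\}$ is bad, the mixed second difference of $w$ is at most $M$. That of $\sigma$ is at least $M3^{|A|}(9-3-3)\ge M$.

This proves the claim.

**The function:** We regard lines of different types as different objects. For a set $J$ of lines and a point $i$, let $J_i$ be the set of types of the lines in $J$ through $i$. The map $J\mapsto J_i$ preserves unions and intersections. Hence

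$$\Phi(J,\mathbf x)=2C|J|+\sum_{i\in V}\big(w(J_i,x_i)-\sigma(J_i)\big)$$

is jointly submodular in $(J,\mathbf x)$.

Suppose $|J|\le N$. For each clashing pair, the lines of these two types in $J$ induce a forest, by Lemma 2(d). A forest has at most as many edges as vertices, and each type belongs to fewer than $T$ pairs. Therefore

$$|\{i:J_i\text{ is bad}\}|\le T|J|, \tag{13}$$

and so

$$\Phi(J,\mathbf x)\ge C|J|+\sum_i w(J_i,x_i). \tag{14}$$

We define

$$f(\mathbf x)=\min\Big\{\tau,\ \min_{|J|\le N}\Phi(J,\mathbf x)\Big\}.$$

By (W) and (14), $f$ is monotone and normalized, and $f\le\tau\le\varepsilon|V|$. If $f(\mathbf x)<\tau$, then (14) shows that every minimizer at $\mathbf x$ has fewer than $N/2$ lines.

**Lattice submodularity:** If $f(\mathbf x)=\tau$ or $f(\mathbf y)=\tau$, then (1) follows from monotonicity and $f\le\tau$. Otherwise, take minimizers $J$ at $\mathbf x$ and $J'$ at $\mathbf y$. Since $|J\cup J'|\le N$,

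$$f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)\le\Phi(J\cup J',\mathbf x\vee\mathbf y)+\Phi(J\cap J',\mathbf x\wedge\mathbf y)\le f(\mathbf x)+f(\mathbf y). \tag{15}$$

**The DR-ratio:** Let $\mathbf x\le\mathbf y$ and $y_i<k$. If $x_i=y_i$, then (2) follows from lattice submodularity and monotonicity. If $f(\mathbf y)=\tau$, its right side is zero.

In the remaining case, $\mathbf x+\mathbf e_i\le\mathbf y$, and both points have value below $\tau$. Take minimizers $J$ at $\mathbf x+\mathbf e_i$ and $J'$ at $\mathbf y$. For these comparable points, (15) holds with equality throughout. Thus $J\cap J'$ and $J\cup J'$ are also minimizers at the respective points, and we may assume $J\subseteq J'$. Using (W),

$$\begin{aligned}\partial_i f(\mathbf x)&\ge w(J_i,x_i+1)-w(J_i,x_i)\\&\ge w(J'_i,x_i+1)-w(J'_i,x_i)\\&\ge\beta\big(w(J'_i,y_i+1)-w(J'_i,y_i)\big)\ \ge\ \beta\,\partial_i f(\mathbf y).\end{aligned}$$

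Hence $f\in\mathcal F_\beta(k)$.

**Property 2:** Let $\nu$ be a leaf and $X\in\mathcal B_\nu$. Let $J$ consist of the lines inside $X$ whose types lie in $P_\nu$. Then $|J|\le T|X|/d\le N$. By Lemma 2(b), we have $J_i=P_\nu$ on $X$ and $J_i=\emptyset$ elsewhere. Therefore

$$f(t\mathbf 1_X)\le2C|J|+|X|a_\nu(t)\le|X|(a_\nu(t)+\varepsilon).$$

**Property 3:** Let $X\in\mathcal W_\nu$. If $f(t\mathbf 1_X)=\tau$, the claim follows from $\tau\ge M|X|$. Otherwise, take a minimizer $J$. Form $J^+$ by adding all lines inside $X$ whose types lie in the fork at $\nu$. Then

$$|J^+|\le|J|+T|X|/d\le N.$$

For $i\in X$, the set $J_i^+$ contains this fork, so it either equals the fork or is bad. If it equals the fork, (W) gives $w(J_i,t)\ge u_\nu(t)$. By (13), it is bad for at most $T|J^+|$ points. Now (14), $C\ge MT$ and $CT/d\le\varepsilon$ give

$$f(t\mathbf 1_X)\ge C|J|+|X|u_\nu(t)-MT\Big(|J|+\frac{T|X|}{d}\Big)\ge|X|(u_\nu(t)-\varepsilon).$$

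This completes the proof of Proposition 2. ∎
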